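\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}

\title{On sufficient optimality conditions for unregularized elliptic control problems with gradient-dependent nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

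\begin{document}
\maketitle

\begin{abstract}
We study box-constrained $L^2$-tracking problems without Tikhonov term for well-posed elliptic equations $-\dv a(x,y,\nabla y)+f(x,y,\nabla y)=u$ with smooth data and symmetric principal part. The second variation of such a problem contains the gradient of the linearized state, and the usual coercivity conditions can fail however small the tracking residual is. We prove a Caccioppoli inequality whose weight is built from the adjoint state and its gradient, and which requires no information on the zero set of the adjoint. It leads to a classification: the problem is uniquely solvable for all targets in a H\"older neighborhood of the admissible states if and only if the second derivative of $a$ in the gradient variable vanishes along these states. For this class, a stationary control whose residual has small H\"older norm is the global minimizer, with quadratic growth and Lipschitz stability of the state. For H\"older continuous residuals of any size, we give a second-order sufficient condition that allows singular regions. Outside the class, smoothness of the residual need not help. For the prescribed mean curvature equation in a three-dimensional ball with small symmetric control bounds, we exhibit a stationary control that is not locally optimal, although its residual is an arbitrarily small multiple of a polynomial.
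\end{abstract}

\section{Introduction}\label{sec1}

When the objective of an optimal control problem has no Tikhonov term, second-order conditions are formulated in terms of the linearized state. For semilinear equations this theory goes back to Casas \cite{Casas}. It was refined by Casas and Mateos \cite{CM} and is used in stability analysis, see \cite{CDJ}. A second line of work assumes that the adjoint state crosses zero in a nondegenerate way and exploits the resulting growth of the first variation \cite{CWW,CW,WW}.

Recently, Fuica and Jork \cite{FJ} identified a mechanism behind state coercivity. For the equation $-\dv(A\nabla y)+f(\cdot,y)=u$, negative curvature can only occur where the adjoint state is bounded away from zero. There the critical linearized states solve a homogeneous equation, and a Caccioppoli estimate with a cutoff made from the adjoint keeps them from concentrating. Other state equations are left open in \cite{FJ}, and it is pointed out in \cite{CM} that the methods of that paper do not readily apply to quasilinear equations. For first-order conditions in the quasilinear case, and for second-order conditions with a Tikhonov term, we refer to \cite{CF,CT}.

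Our aim is to determine how far this mechanism reaches. Let $\Omega\subset\R^n$, $n\ge2$, be a bounded domain, let $\alpha<\beta$, and put
\[
\U:=\{u\in L^2(\Omega):\alpha\le u\le\beta\ \text{a.e. in }\Omega\}.
\]
We consider the problem
\begin{equation}\label{P}
\min_{u\in\U}\Bigl\{J(u):=\frac12\int_\Omega(y_u-y_d)^2\,dx\Bigr\},
\end{equation}
where $y_u$ solves
\begin{equation}\label{state}
-\dv a(\cdot,y,\nabla y)+f(\cdot,y,\nabla y)=u\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega .
\end{equation}
The hypotheses on $a(x,y,\xi)$ and $f(x,y,\xi)$ are listed in Assumption \ref{A}. Let $\bar u$ be a stationary control with state $\bar y$ and adjoint state $\bar p$. We call $\bar y-y_d$ its residual, and we write $z_h$ for the linearized state in the direction $h$. The classical sufficient condition asks for $\tau,\kappa>0$ with
\begin{equation}\label{classical}
J''(\bar u)[h,h]\ge\kappa\|z_h\|_{L^2(\Omega)}^2\quad\forall h\in C^\tau_{\bar u}:=\{h\in T_\U(\bar u):h=0\text{ a.e. on }[|\bar p|>\tau]\},
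\end{equation}
where $T_\U(\bar u)$ is the tangent cone. For the equation in \cite{FJ}, this condition holds whenever the residual is small. For \eqref{state} the second variation is, with $z=z_h$,
\[
J''(\bar u)[h,h]=\int_\Omega\bigl(z^2-\nabla\bar p\cdot a_{\xi\xi}[\nabla z,\nabla z]-\bar p\,f_{\xi\xi}\nabla z\cdot\nabla z-\cdots\bigr)\,dx .
\]
The curvature terms are now of higher order than the tracking term, so smallness of $\bar p$ does not make them negligible. Indeed, if $a$ is affine in $\xi$, $f_{\xi\xi}$ is positive definite, and $\bar p$ changes sign, then \eqref{classical} fails for all $\tau$ and $\kappa$ (Proposition \ref{fail}). We therefore ask:

\medskip
\emph{For which state equations does a small residual force a stationary control to be optimal, and what takes the place of \eqref{classical} for them?}
\medskip

The answer rests on the following estimate, proved in Theorem \ref{key}. If $u,\bar u\in\U$, $z=y_u-\bar y$, $0<\varepsilon\le1$, and $p$ is any function with $\|p\|_{W^{2,\infty}(\Omega)}\le1$, then
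\begin{equation}\label{keyintro}
\int_\Omega\bigl(|p|+|\nabla p|^2\bigr)|\nabla z|^2\,dx\le\varepsilon\int_\Omega|p(u-\bar u)|\,dx+\frac C{\varepsilon^2}\|z\|_{L^2(\Omega)}^2 .
\end{equation}
For $p$ proportional to $\bar p$, the first term on the right is a multiple of the first variation. The constant does not depend on the set $[p=0]$, which may have interior points, self-intersections, or accumulating components. Now suppose that
\begin{equation}\label{S}
a_{\xi\xi}(x,y_u(x),\nabla y_u(x))=0\quad\text{for all }x\in\Omega\text{ and }u\in\U .
\end{equation}
This covers the equations $-\dv(A(\cdot,y)\nabla y)+f(\cdot,y,\nabla y)=u$. We show that for H\"older continuous targets the adjoint of a stationary control belongs to $C^{2,\theta}(\overline\Omega)$, although its equation contains the second derivatives of $\bar y$. Together with \eqref{keyintro}, this gives a constant $K$ such that every stationary control satisfies
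\begin{equation}\label{growthintro}
J(u)-J(\bar u)\ge\frac12\Bigl(1-K\|\bar y-y_d\|_{C^{0,\theta}(\overline\Omega)}\Bigr)\|y_u-\bar y\|_{L^2(\Omega)}^2\quad\forall u\in\U .
\end{equation}

Our main results, all under Assumption \ref{A}, are the following.
\begin{enumerate}
\item Condition \eqref{S} is necessary and sufficient for unique solvability of \eqref{P} for all targets in a $C^{0,\theta}$-neighborhood of the admissible states. It is also necessary and sufficient for local optimality of all stationary controls whose residual is small in $C^{0,\theta}$ (Theorem \ref{class}). If \eqref{S} holds and $f_{\xi\xi}\ne2a_{y\xi}$ somewhere along an admissible state, the H\"older norm cannot be replaced by an $L^q$-norm with $q<\infty$ (Proposition \ref{bad}).
\item Under \eqref{S}, we obtain \eqref{growthintro} and, for small residuals, stability of the optimal state under $L^2$-perturbations of the target and under Tikhonov regularization (Theorem \ref{global} and Corollary \ref{stab}). No structural assumption on the adjoint is used.
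\item Under \eqref{S}, and for H\"older continuous residuals of any size, we give a quantitative second-order sufficient condition (Theorem \ref{ssc}). It allows singular regions, and it is also necessary for quadratic growth when $\bar p$ and $\nabla\bar p$ have no common zero.
\item For the prescribed mean curvature equation in the unit ball of $\R^3$ and small $\beta=-\alpha$, the control $\bar u=-\beta\sgn(x_1x_2)$ is stationary for the target $\bar y-\varepsilon x_1x_2$, but there is no $\varepsilon>0$ for which it is a local minimizer (Theorem \ref{mc}). Thus, without \eqref{S}, no norm of the residual guarantees optimality in general.
\end{enumerate}

The closest earlier result to \eqref{growthintro} is the criterion of Ahmad Ali, Deckelnick and Hinze \cite{ADH} for semilinear equations, in which the admissible size of the adjoint depends on a positive Tikhonov parameter. Nonuniqueness for suitably chosen data in regularized problems was proved by Pighin \cite{Pighin} and by Christof and Hafemeyer \cite{CH}. The nonuniqueness found here occurs arbitrarily close to targets that can be tracked exactly.

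Section \ref{sec2} fixes the setting, and Section \ref{sec3} contains necessary conditions and the failure of \eqref{classical}. The elliptic estimates are proved in Section \ref{sec4} and turned into sufficient conditions in Section \ref{sec5}. Section \ref{sec6} treats stability and the classification, and Section \ref{sec7} the mean curvature equation. Three technical lemmas are deferred to the appendix.

\section{Assumptions and preliminary results}\label{sec2}

\begin{assumption}\label{A}
We assume the following throughout.
\begin{enumerate}
\item $\Omega\subset\R^n$, $n\ge2$, is a bounded domain with $C^3$ boundary $\Gamma$, and $\theta\in(0,1)$ is fixed.
\item The maps $a:\overline\Omega\times\R\times\R^n\to\R^n$ and $f:\overline\Omega\times\R\times\R^n\to\R$ are of class $C^3$. The matrix $a_\xi$ is symmetric and positive definite at every point.
\item There is $q_0>n$ such that \eqref{state} has exactly one solution $y_u\in W^{2,q_0}(\Omega)\cap H^1_0(\Omega)$ for each $u\in\U$, and the set $\Y:=\{y_u:u\in\U\}$ of admissible states is bounded in $W^{2,q_0}(\Omega)$.
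\item For each $\bar u\in\U$, the linearized operator $\cL$ in \eqref{L} is injective on $H^1_0(\Omega)$.
\end{enumerate}
\end{assumption}

The last two items say that the state equation is well posed. They hold, for instance, for $a=A(x)\xi$ when $f_y\ge c>0$ and $f$ grows at most quadratically in $\xi$, by \cite{AC} and the maximum principle. A quasilinear example is verified in Section \ref{sec7}.

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $\|\cdot\|_\theta$ for that of $C^{0,\theta}(\overline\Omega)$. The norm $\|p\|_{W^{2,\infty}}$ is the largest of the suprema of $|p|$, $|\nabla p|$ and $|D^2p|$. Unless stated otherwise, $y_d\in C^{0,\theta}(\overline\Omega)$, and constants depend only on $\Omega,a,f,\alpha,\beta,\theta$ and on integrability exponents. Given $\bar u\in\U$ with state $\bar y$, a bar over a function of $(x,y,\xi)$ means evaluation at $(x,\bar y(x),\nabla\bar y(x))$. We set
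\begin{equation}\label{L}
\begin{aligned}
\cL z&:=-\dv(\bar a_\xi\nabla z+\bar a_yz)+\bar f_\xi\cdot\nabla z+\bar f_yz,\\
\cL^*p&:=-\dv(\bar a_\xi\nabla p+\bar f_\xi p)+\bar a_y\cdot\nabla p+\bar f_yp .
\end{aligned}
\end{equation}

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(a)] The set $\Y$ is bounded in $W^{2,q}(\Omega)$ for every $q<\infty$ and compact in $C^1(\overline\Omega)$. If $u_k\in\U$ and $u_k\rightharpoonup u$ in $L^2(\Omega)$, then $y_{u_k}\to y_u$ in $C^1(\overline\Omega)$.
\item[(b)] The operators $\cL$ and $\cL^*$ are isomorphisms from $H^1_0(\Omega)$ to $H^{-1}(\Omega)$, and from $W^{2,q}(\Omega)\cap H^1_0(\Omega)$ to $L^q(\Omega)$ for $2\le q<\infty$. Their inverses are bounded uniformly in $\bar u$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $b:=\sum_i\partial_{x_i}a^i+a_y\cdot\xi-f$, the state equation reads
\begin{equation}\label{nondiv}
-\bar a_\xi:D^2\bar y=\bar u+\bar b .
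\end{equation}
The coefficients are uniformly elliptic and uniformly H\"older continuous, and the right-hand side is bounded. The $L^q$-theory \cite[Section 9.6]{GT} gives the bound in (a). The rest of (a) follows from compact embedding, weak compactness of $\U$, and uniqueness of the state.

The first claim in (b) is the Fredholm alternative. The bound is uniform because $\cL$ depends continuously on $\bar y\in C^1(\overline\Omega)$. In nondivergence form, the lower-order coefficients of $\cL$ and $\cL^*$ are bounded in every $L^s(\Omega)$, $s<\infty$. Hence both operators are injective compact perturbations of the isomorphism $-\bar a_\xi:D^2$. Interpolation gives $\|p\|_{W^{2,q}}\le C(\|\cL^*p\|_{L^q}+\|p\|_{H^1})\le C\|\cL^*p\|_{L^q}$, and likewise for $\cL$.
\end{proof}

In particular, \eqref{P} has a global minimizer for every $y_d\in L^2(\Omega)$, and the topologies of $L^2(\Omega)$ and $C^1(\overline\Omega)$ agree on $\Y$. Different controls have different states.

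Let $u\in\U$, $h:=u-\bar u$ and $z:=y_u-\bar y$. Subtracting the state equations gives
\begin{equation}\label{diff}
\cL_uz:=-\dv(\tilde a_\xi\nabla z+\tilde a_yz)+\tilde f_\xi\cdot\nabla z+\tilde f_yz=h,
\end{equation}
where a tilde denotes the average over the segment from $(\bar y,\nabla\bar y)$ to $(y_u,\nabla y_u)$. These coefficients are bounded in $C^{0,\theta}(\overline\Omega)$, the matrix $\tilde a_\xi$ is uniformly elliptic, and $\cL_{\bar u}=\cL$. As $y_u\to\bar y$, the coefficients converge uniformly to those of $\cL$.

\begin{definition}
Let $R_a:=a(\cdot,y_u,\nabla y_u)-\bar a-\bar a_yz-\bar a_\xi\nabla z$, and define $R_f$ in the same way. For a Lipschitz function $p$ we put
\[
\cR_p(u):=\int_\Omega(\nabla p\cdot R_a+p\,R_f)\,dx .
\]
For $v\in H^1(\Omega)$, the curvature density is
\begin{align*}
\cC_p(v):={}&\nabla p\cdot\bigl(\bar a_{\xi\xi}[\nabla v,\nabla v]+2v\,\bar a_{y\xi}\nabla v+\bar a_{yy}v^2\bigr)\\
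&+p\,\bigl(\bar f_{\xi\xi}\nabla v\cdot\nabla v+2v\,\bar f_{y\xi}\cdot\nabla v+\bar f_{yy}v^2\bigr).
\end{align*}
\end{definition}

Both quantities are linear in $p$, and Taylor's formula yields
\begin{equation}\label{taylor}
\Bigl|\cR_p(u)-\frac12\int_\Omega\cC_p(z)\,dx\Bigr|\le C\int_\Omega(|p|+|\nabla p|)(|z|+|\nabla z|)^3\,dx .
\end{equation}
The adjoint state $\bar p\in C^1(\overline\Omega)\cap H^1_0(\Omega)$ solves $\cL^*\bar p=\bar y-y_d$. Testing the difference of the state equations with $\bar p$ gives $\int_\Omega\bar ph\,dx=\int_\Omega(\bar y-y_d)z\,dx+\cR_{\bar p}(u)$. As in \cite{ADH}, we obtain an exact expansion,
\begin{equation}\label{exact}
J(u)-J(\bar u)=\int_\Omega\bar p\,h\,dx+\frac12\|z\|^2-\cR_{\bar p}(u).
\end{equation}
With $z_h:=\cL^{-1}h$, the first and second variations are
\[
J'(\bar u)h=\int_\Omega\bar ph\,dx,\qquad J''(\bar u)[h,h]=Q(z_h),\qquad Q(v):=\int_\Omega\bigl(v^2-\cC_{\bar p}(v)\bigr)\,dx .
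\]
The control $\bar u$ is stationary if $J'(\bar u)(u-\bar u)\ge0$ for all $u\in\U$. Equivalently,
\begin{equation}\label{sign}
\bar u=\alpha\ \text{ a.e. on }[\bar p>0],\qquad\bar u=\beta\ \text{ a.e. on }[\bar p<0],
\end{equation}
and then $\bar ph=|\bar ph|$. Local minimizers are understood with respect to the $L^1$-norm of the control. They are stationary by \eqref{exact}. We split the zeros of $\bar p$ into
\[
\Sigma:=\{x\in\Omega:\bar p(x)=0,\ \nabla\bar p(x)\ne0\},\qquad\Sigma_0:=\{x\in\overline\Omega:\bar p(x)=0,\ \nabla\bar p(x)=0\}.
\]
The set $\Sigma$ is a $C^1$-hypersurface, with surface measure $dS$, and $\Sigma_0$ is compact.

\begin{lemma}\label{cacc}
\begin{enumerate}
\item[(a)] If $z\in H^1_0(\Omega)$, $\cL_uz=h\in L^2(\Omega)$, and $\omega\ge0$ is Lipschitz, then
\[
\int_\Omega\omega|\nabla z|^2\,dx\le C\int_\Omega\Bigl(\omega|zh|+|\nabla\omega||z||\nabla z|+(\omega+|\nabla\omega|)z^2\Bigr)dx .
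\]
\item[(b)] Let $I\subset\Omega$ be compact and let $z_j\in H^1_0(\Omega)$ satisfy $z_j\rightharpoonup0$ in $L^2(\Omega)$. Suppose that each neighborhood $N$ of $I$ contains $\supp\cL z_j$ for large $j$. Then $z_j\to0$ in $H^1(\Omega\setminus\overline N)$ for each such $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), test with $\omega z$ and absorb the term $\omega|z||\nabla z|$ by Young's inequality. For (b), let $\eta$ be smooth and vanish near $I$. Testing with $\eta^2z_j$ gives $\|\eta\nabla z_j\|\le C_\eta\|z_j\|_{L^2(\supp\eta)}$ for large $j$. By Rellich's theorem $z_j\to0$ in $L^2$ away from $I$, and the same inequality then gives the convergence of the gradients.
\end{proof}

\section{Necessary conditions and the failure of coercivity}\label{sec3}

We begin with two necessary conditions that are valid without \eqref{S}. For a function $g$ on $\Sigma$ we set
\[
S(g):=\frac1{\beta-\alpha}\int_\Sigma|\nabla\bar p|\,g^2\,dS .
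\]
This is the surface term of Christof and Wachsmuth \cite{CW}, see also \cite{WW}. If $g\in L^2(\Sigma)$ has compact support, then $g\,dS\in H^{-1}(\Omega)$, and we write $z_g:=\cL^{-1}(g\,dS)$.

\begin{theorem}\label{nec}
Let $\kappa\ge0$, and suppose that $J(u)\ge J(\bar u)+\frac\kappa2\|y_u-\bar y\|^2$ for all $u\in\U$ near $\bar u$ in $L^1(\Omega)$.
\begin{enumerate}
\item[(a)] If $\bar ph=0$ and $\bar u+th\in\U$ for small $t>0$, then $Q(z_h)\ge\kappa\|z_h\|^2$.
\item[(b)] If $g\in C_c(\Sigma)$, then $Q(z_g)+S(g)\ge\kappa\|z_g\|^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $u_t\in\U$ and that, as $t\downarrow0$,
\[
u_t\to\bar u\text{ in }L^1(\Omega),\qquad\frac{u_t-\bar u}t\to\lambda\text{ in }H^{-1}(\Omega),\qquad\frac2{t^2}\int_\Omega\bar p(u_t-\bar u)\,dx\to s .
\]
Since $\cL_{u_t}\to\cL$ in operator norm, $(y_{u_t}-\bar y)/t\to z:=\cL^{-1}\lambda$ in $H^1_0(\Omega)$. Also $y_{u_t}\to\bar y$ in $C^1(\overline\Omega)$. Hence \eqref{taylor} and \eqref{exact} give $2t^{-2}(J(u_t)-J(\bar u))\to s+Q(z)$, so that $s+Q(z)\ge\kappa\|z\|^2$.

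For (a), take $u_t=\bar u+th$. For (b), extend $|\nabla\bar p|g/(\beta-\alpha)$ to a function $v\in C_c(\Omega\setminus\Sigma_0)$ and take $u_t$ from Lemma \ref{surf}.
\end{proof}

Nothing comparable holds on the extended critical cone. The additional restriction on $h$ in the next statement is the one introduced in \cite{CM}.

\begin{proposition}\label{fail}
Let $\bar u$ be stationary and $\bar a_{\xi\xi}=0$. Suppose that $\bar f_{\xi\xi}$ is positive definite at a point $x_0\in\Omega\cap\partial[\bar p>0]$. Then, for every $\tau>0$,
\[
\inf\Bigl\{\frac{J''(\bar u)[h,h]}{\|z_h\|^2}:0\ne h\in C^\tau_{\bar u},\ J'(\bar u)h\le\tau\|z_h\|_{L^1(\Omega)}\Bigr\}=-\infty .
\]
\end{proposition}

\begin{proof}
By Lemma \ref{basic}(b) and the density of $L^\infty(\Omega)$ in $L^{q_0}(\Omega)$, there is $\varphi\in C^1(\overline\Omega)\cap H^1_0(\Omega)$ with $|\cL^*\varphi|\le1$ and $\varphi(x_0)>0$. Choose $x_1$ near $x_0$ such that $\bar f_{\xi\xi}(x_1)$ is positive definite and $0<\bar p(x_1)<\tau\min\{1,\varphi(x_1)\}$. Let $h_\rho$ be the characteristic function of $B_\rho(x_1)$, normalized in $H^{-1}(\Omega)$, and let $z_\rho:=z_{h_\rho}$. For small $\rho$ we have $h_\rho\in C^\tau_{\bar u}$ and
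\[
J'(\bar u)h_\rho\le\tau\int_\Omega\varphi h_\rho\,dx=\tau\int_\Omega z_\rho\,\cL^*\varphi\,dx\le\tau\|z_\rho\|_{L^1(\Omega)} .
\]
Since $n\ge2$, the functions vanishing near $x_1$ are dense in $H^1_0(\Omega)$. Thus $h_\rho\rightharpoonup0$ in $H^{-1}(\Omega)$, so $\|z_\rho\|\to0$ while $\|\nabla z_\rho\|$ stays between two positive constants. By Lemma \ref{cacc}(b), $|\nabla z_\rho|^2$ concentrates at $x_1$, where $\bar p\bar f_{\xi\xi}$ is positive definite. Therefore $\limsup_{\rho\to0}Q(z_\rho)<0$.
\end{proof}

\section{Elliptic estimates with adjoint weights}\label{sec4}

\subsection{The weighted Caccioppoli inequality}
For $p\in W^{2,\infty}(\Omega)$ we set
\[
\omega_p:=|p|+|\nabla p|^2 .
\]
Unlike the cutoff in \cite[Theorem 4.1]{FJ}, this weight is positive on the surface $\Sigma$ where the control switches. The source term in Lemma \ref{cacc}(a) therefore does not disappear. The next lemma controls it by the first variation, and it is here that the pointwise bounds on the control enter.

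\begin{lemma}\label{source}
Let $\|p\|_{W^{2,\infty}}\le1$, $|h|\le\beta-\alpha$, $v\in H^1_0(\Omega)$ and $\delta>0$. Then
\[
\int_\Omega\omega_p|vh|\,dx\le2\delta\int_\Omega|ph|\,dx+\frac C\delta\int_\Omega\bigl(v^2+|v||\nabla p||\nabla v|\bigr)\,dx .
\]
\end{lemma}

\begin{proof}
By density we may assume $v\in C_c^\infty(\Omega)$. Young's inequality gives
\[
|ph||v|\le\delta|ph|+\frac{\beta-\alpha}{4\delta}v^2 .
\]
For the other part of the weight, put $w:=|\nabla p|^2|v|/\delta$. On $[|p|\ge w]$ we have $|\nabla p|^2|vh|\le\delta|ph|$. It remains to bound the integral of $|\nabla p|^2|v|$ over $[|p|<w]$.

We truncate $p$ at the variable level $w$, setting $T:=\max\{-w,\min\{p,w\}\}$. This function is Lipschitz and $|T|\le w$. Almost everywhere, $\nabla T=\nabla p$ on $[|p|<w]$ and $|\nabla T|=|\nabla w|$ on the complement. Since $\int_\Omega\dv(|v|T\nabla p)\,dx=0$, we obtain
\[
\int_{[|p|<w]}|v||\nabla p|^2\,dx\le\int_\Omega\bigl(|v||\nabla w||\nabla p|+w|\nabla v||\nabla p|+w|v||\Delta p|\bigr)\,dx .
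\]
Now $w\le|v|/\delta$ and $|\nabla w|\le(2|v|+|\nabla v|)/\delta$, and the claim follows.
\end{proof}

\begin{theorem}\label{key}
Let $u,\bar u\in\U$, $h=u-\bar u$ and $z=y_u-\bar y$. For every $p$ with $\|p\|_{W^{2,\infty}}\le1$ and every $\varepsilon\in(0,1]$,
\[
\int_\Omega\omega_p|\nabla z|^2\,dx\le\varepsilon\int_\Omega|ph|\,dx+\frac C{\varepsilon^2}\|z\|^2 .
\]
\end{theorem}

\begin{proof}
Denote the left-hand side by $E$. We have $\omega_p\le2$ and $|\nabla\omega_p|\le3|\nabla p|$, and
\[
\int_\Omega|z||\nabla p||\nabla z|\,dx\le\|z\|E^{1/2}.
\]
Lemma \ref{cacc}(a) with $\omega=\omega_p$, followed by Lemma \ref{source} with $v=z$ and $\delta\le1$, gives
\[
E\le C\delta\int_\Omega|ph|\,dx+\frac C\delta\bigl(\|z\|^2+\|z\|E^{1/2}\bigr).
\]
We absorb $E^{1/2}$ by Young's inequality and take $\delta$ to be a small multiple of $\varepsilon$.
\end{proof}

\begin{corollary}\label{rem}
There is a constant $K_1$ with the following property. If $\bar u\in\U$ and $\bar a_{\xi\xi}=0$, then for all $u\in\U$ and $p\in W^{2,\infty}(\Omega)$,
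\[
|\cR_p(u)|\le\frac12\int_\Omega|p(u-\bar u)|\,dx+K_1\|p\|_{W^{2,\infty}}\|y_u-\bar y\|^2 .
\]
\end{corollary}

\begin{proof}
By homogeneity we may assume $\|p\|_{W^{2,\infty}}=1$. Since $\bar a_{\xi\xi}=0$, Taylor's formula gives
\[
|R_a|\le C\bigl(z^2+|z||\nabla z|+|\nabla z|^3\bigr),\qquad|R_f|\le C\bigl(z^2+|\nabla z|^2\bigr).
\]
Hence $|\nabla p\cdot R_a+pR_f|\le C(z^2+\omega_p|\nabla z|^2+|\nabla z|^4)$. The integral of the last term is at most $C\|z\|^2$ by Lemma \ref{landau}. Theorem \ref{key} with a small fixed $\varepsilon$ completes the proof.
\end{proof}

\subsection{Regularity of the adjoint state}
To use Corollary \ref{rem} we need a bound for $D^2\bar p$. Schauder theory does not apply directly, because $\cL^*\bar p$ contains the term $\bar p\,\bar f_{\xi\xi}:D^2\bar y$, and $D^2\bar y$ is in general discontinuous. However, by \eqref{sign} the control can only vary where $\bar p$ vanishes, and this makes the product $\bar pD^2\bar y$ regular.

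\begin{theorem}\label{reg}
There is a constant $K_2$ such that every stationary control with $\bar a_{\xi\xi}=0$ satisfies $\bar p\in C^{2,\theta}(\overline\Omega)$ and
\[
\|\bar p\|_{W^{2,\infty}}\le\|\bar p\|_{C^{2,\theta}(\overline\Omega)}\le K_2\|\bar y-y_d\|_\theta .
\]
\end{theorem}

\begin{proof}
Let $q:=n/(1-\theta)$ and $M:=\|\bar y-y_d\|_\theta$. Lemma \ref{basic} gives $\|\bar p\|_{W^{2,q}}\le CM$. Put $A:=\bar a_\xi$. Since $\bar a_{\xi\xi}=0$, we have $\partial_kA=\bar a_{\xi x_k}+\bar a_{\xi y}\partial_k\bar y$, so $A$ is bounded in $C^{1,\theta}(\overline\Omega)$.

Let $v:=\partial_k\bar y$. Differentiating the state equation gives, in $H^{-1}(\Omega)$,
\[
-\dv(A\nabla v)=\partial_k\bar u+F,\qquad F:=\dv(\bar a_{x_k}+\bar a_yv)-\partial_k(\bar f),\qquad\|F\|_{L^q}\le C .
\]
We test this equation with $\bar p\varphi$, where $\varphi\in C_c^\infty(\Omega)$. Let $\Phi(s):=\alpha s^+-\beta s^-$. By \eqref{sign}, and since $\nabla\bar p=0$ a.e. on $[\bar p=0]$, we have $\bar u\bar p=\Phi(\bar p)$ and $\bar u\nabla\bar p=\nabla(\Phi(\bar p))$ a.e. Therefore
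\[
\int_\Omega\bar u\,\partial_k(\bar p\varphi)\,dx=\int_\Omega\partial_k\bigl(\Phi(\bar p)\varphi\bigr)\,dx=0 .
\]
It follows that $w:=\bar pv\in H^1_0(\Omega)$ solves
\[
-\dv(A\nabla w)=F\bar p-A\nabla v\cdot\nabla\bar p-\dv(vA\nabla\bar p).
\]
The right-hand side has $L^q$-norm at most $CM$, so $\|w\|_{W^{2,q}}\le CM$. Since $\bar p\nabla v=\nabla w-v\nabla\bar p$, Morrey's embedding yields $\|\bar pD^2\bar y\|_\theta\le CM$.

The adjoint equation can be written as
\begin{align*}
-A:D^2\bar p={}&\bar y-y_d+(\dv A+\bar f_\xi-\bar a_y)\cdot\nabla\bar p+\bar f_{\xi\xi}:(\bar pD^2\bar y)\\
&+\Bigl(\sum_i\bar f_{\xi_ix_i}+\bar f_{y\xi}\cdot\nabla\bar y-\bar f_y\Bigr)\bar p .
\end{align*}
Its right-hand side is bounded by $CM$ in $C^{0,\theta}(\overline\Omega)$. The claim follows from the Schauder theory \cite[Theorems 6.6 and 6.14]{GT} and the uniqueness of strong solutions.
\end{proof}

\section{Sufficient conditions for optimality}\label{sec5}

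\subsection{A global condition}

\begin{theorem}\label{global}
Let Assumption \ref{A} hold and put $K:=2K_1K_2$. Let $y_d\in C^{0,\theta}(\overline\Omega)$, and let $\bar u$ be stationary with $\bar a_{\xi\xi}=0$. Then, for all $u\in\U$,
\begin{equation}\label{growth}
J(u)-J(\bar u)\ge\frac12J'(\bar u)(u-\bar u)+\frac12\bigl(1-K\|\bar y-y_d\|_\theta\bigr)\|y_u-\bar y\|^2 .
\end{equation}
In particular, if $K\|\bar y-y_d\|_\theta<1$, then $\bar u$ is the unique global minimizer.
\end{theorem}

\begin{proof}
Insert Corollary \ref{rem} with $p=\bar p$ into \eqref{exact}, and use \eqref{sign} and Theorem \ref{reg}.
\end{proof}

The hypotheses of Proposition \ref{fail} are unchanged when the residual is multiplied by a positive number. Thus \eqref{classical} can fail at a unique global minimizer with quadratic growth.

\subsection{A second-order condition}
For larger residuals we use second-order information on the following space of limiting directions.

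\begin{definition}
We denote by $\mathcal Z$ the space of pairs $(z,g)$, with $z\in L^2(\Omega)$ and $g$ measurable on $\Sigma$, such that
\begin{enumerate}
\item $\eta z\in H^1_0(\Omega)$ for every $\eta\in C^\infty(\R^n)$ that vanishes near $\Sigma_0$;
\item $\int_{\Omega\setminus\Sigma_0}\omega_{\bar p}|\nabla z|^2\,dx<\infty$ and $S(g)<\infty$;
\item $\cL z=g\,dS$ in the sense of distributions on $\Omega\setminus\Sigma_0$.
\end{enumerate}
We put $\cC_{\bar p}(z):=0$ on $\Sigma_0$.
\end{definition}

If $\bar a_{\xi\xi}=0$, then $|\cC_{\bar p}(z)|$ is bounded by a multiple of $z^2+\omega_{\bar p}|\nabla z|^2$, so $Q(z)$ is defined on $\mathcal Z$. For stationary $\bar u$ we then set
\begin{gather*}
\kappa(\bar u):=\min\Bigl\{1,\ \inf\bigl\{Q(z)+S(g):(z,g)\in\mathcal Z,\ \|z\|=1\bigr\}\Bigr\},\\
m(\bar u):=\max_{\Sigma_0}|D^2\bar p|,\qquad\ell(\bar u):=\liminf_{u\ne\bar u,\ y_u\to\bar y}\frac{2(J(u)-J(\bar u))}{\|y_u-\bar y\|^2},
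\end{gather*}
with $m(\bar u):=0$ if $\Sigma_0$ is empty. Local quadratic growth in the state means $\ell(\bar u)>0$.

\begin{theorem}\label{ssc}
Let Assumption \ref{A} hold. There is a constant $K_0$ such that, for every $y_d\in C^{0,\theta}(\overline\Omega)$ and every stationary $\bar u$ with $\bar a_{\xi\xi}=0$,
\begin{equation}\label{sscineq}
\ell(\bar u)\ge\kappa(\bar u)-K_0\,m(\bar u).
\end{equation}
If $m(\bar u)=0$, then quadratic growth follows from
\begin{equation}\label{pos}
Q(z)+S(g)>0\quad\text{for all }(z,g)\in\mathcal Z\text{ with }z\ne0 .
\end{equation}
If $\Sigma_0=\varnothing$, then \eqref{pos} is equivalent to quadratic growth.
\end{theorem}

\begin{proof}
If $\bar p=0$, then $\ell(\bar u)=1$ by \eqref{exact}. So for the first two claims we may assume $\bar p\ne0$ and $\ell(\bar u)<\infty$. In this proof $C$ may depend on $\bar u$ and $\bar p$. Choose $u_k$ realizing the limit inferior and put
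\[
h_k:=u_k-\bar u,\qquad t_k:=\|y_{u_k}-\bar y\|,\qquad z_k:=(y_{u_k}-\bar y)/t_k .
\]
By \eqref{growth}, and by Theorem \ref{key} applied to a multiple of $\bar p$,
\begin{equation}\label{bounds}
\int_\Omega|\bar ph_k|\,dx\le Ct_k^2,\qquad\int_\Omega\omega_{\bar p}|\nabla z_k|^2\,dx\le C .
\end{equation}
Along a subsequence, $z_k\rightharpoonup z$ in $L^2(\Omega)$ with $\|z\|\le1$. Outside any neighborhood of $\Sigma_0$ the weight $\omega_{\bar p}$ is bounded below, so there the convergence is weak in $H^1$ and strong in $L^2$. In particular, $z$ has the regularity and the finite weighted energy required in $\mathcal Z$.

\emph{Step 1: strong convergence away from $\Sigma_0$.} Let $\eta$ be smooth and vanish near $\Sigma_0$. Then $v_k:=\eta^2(z_k-z)\rightharpoonup0$ in $H^1_0(\Omega)$. We apply Lemma \ref{source} to $t_kv_k$ and a multiple of $\bar p$, and divide by $t_k^2$. By \eqref{bounds},
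\[
\limsup_{k\to\infty}\frac1{t_k}\int_\Omega\omega_{\bar p}|v_kh_k|\,dx\le C\delta\quad\text{for every }\delta>0 .
\]
Hence $\langle\cL_{u_k}z_k,v_k\rangle=t_k^{-1}\int_\Omega v_kh_k\,dx\to0$. The coefficients of $\cL_{u_k}$ converge uniformly, so this pairing differs by $o(1)$ from $\int_\Omega\eta^2\bar a_\xi\nabla(z_k-z)\cdot\nabla(z_k-z)\,dx$. Thus $\eta\nabla z_k\to\eta\nabla z$ in $L^2(\Omega)$.

\emph{Step 2: the first variation.} Let $v\in C_c^\infty(\Omega\setminus\Sigma_0)$ and let $\hat u_k$ be the control of Lemma \ref{surf} for $t=t_k$. By its definition, $(\bar p-t_kv)(u_k-\hat u_k)\ge0$ a.e., that is,
\[
\bar ph_k\ge t_kvh_k+(\bar p-t_kv)(\hat u_k-\bar u).
\]
We integrate over $\supp v$ and use Lemma \ref{surf} to find
\begin{equation}\label{dual}
\liminf_{k\to\infty}\frac2{t_k^2}\int_{\supp v}\bar ph_k\,dx\ge D(v):=2\langle\cL z,v\rangle-(\beta-\alpha)\int_\Sigma\frac{v^2}{|\nabla\bar p|}\,dS .
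\end{equation}

\emph{Step 3: the contribution of $\Sigma_0$.} For $\rho>0$ choose a smooth $\chi_\rho$ with values in $[0,1]$ that equals $1$ near $\Sigma_0$, is supported within distance $\rho$ of $\Sigma_0$, and satisfies $|D^j\chi_\rho|\le C_n\rho^{-j}$ for $j\le2$. If $\Sigma_0$ is empty, take $\chi_\rho=0$. By Theorem \ref{reg} and Taylor's formula, $|D^j\bar p|\le(m(\bar u)+o(1))\rho^{2-j}$ on $\overline\Omega\cap\supp\chi_\rho$ for $j\le2$, as $\rho\to0$. Therefore
\[
\limsup_{\rho\to0}\|\chi_\rho\bar p\|_{W^{2,\infty}}\le C_n'\,m(\bar u),
\]
where $C_n'$ depends only on $n$. Put $p_\rho:=(1-\chi_\rho)\bar p$. In \eqref{exact} we split $\cR_{\bar p}=\cR_{\chi_\rho\bar p}+\cR_{p_\rho}$ and apply Corollary \ref{rem} to the first part. This gives
\[
J(u_k)-J(\bar u)\ge\int_\Omega p_\rho h_k\,dx+\Bigl(\frac12-K_1\|\chi_\rho\bar p\|_{W^{2,\infty}}\Bigr)t_k^2-\cR_{p_\rho}(u_k).
\]
Here $p_\rho h_k\ge0$, and $p_\rho=\bar p$ on $\supp v$ for small $\rho$. By Step 1 and \eqref{taylor},
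\[
2t_k^{-2}\cR_{p_\rho}(u_k)\to\int_\Omega\cC_{p_\rho}(z)\,dx\quad\text{as }k\to\infty .
\]
Since $|\bar p|\le C\rho^2$ on $\supp\chi_\rho$, we have $\omega_{p_\rho}\le C\omega_{\bar p}$. So the last integral tends to $\int_\Omega\cC_{\bar p}(z)\,dx$ as $\rho\to0$, by dominated convergence. With \eqref{dual} and $K_0:=2K_1C_n'$ we arrive at
\[
\ell(\bar u)\ge D(v)+Q(z)+1-\|z\|^2-K_0m(\bar u).
\]

\emph{Step 4: conclusion.} It follows that $\sup_vD(v)<\infty$. Hence $v\mapsto\langle\cL z,v\rangle$ is bounded with respect to the norm of $L^2(\Sigma,|\nabla\bar p|^{-1}dS)$, a space in which the restrictions of the test functions are dense. By the Riesz theorem, $\cL z=g\,dS$ on $\Omega\setminus\Sigma_0$ for some $g$, and $\sup_vD(v)=S(g)$. Thus $(z,g)\in\mathcal Z$ and
\[
\ell(\bar u)\ge Q(z)+S(g)+1-\|z\|^2-K_0m(\bar u).
\]
This implies \eqref{sscineq}. If $m(\bar u)=0$ and \eqref{pos} holds, the right-hand side is positive both for $z=0$ and for $z\ne0$.

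Finally, let $\Sigma_0=\varnothing$ and $\ell(\bar u)>\kappa>0$. Then $\Sigma$ is compact and $\mathcal Z=\{(z_g,g):g\in L^2(\Sigma)\}$. Theorem \ref{nec}(b) and the density of $C(\Sigma)$ in $L^2(\Sigma)$ give \eqref{pos}.
\end{proof}

\begin{remark}
If $\Sigma_0$ is the closure of its interior, then $m(\bar u)=0$ because $D^2\bar p$ is continuous. So \eqref{pos} is sufficient in the presence of such singular regions, regardless of how the switching surfaces accumulate at their boundary.
\end{remark}

\section{Stability and uniqueness near the admissible states}\label{sec6}

\begin{corollary}\label{stab}
In the situation of Theorem \ref{global}, let $K\|\bar y-y_d\|_\theta\le\frac12$. Let $d\in L^2(\Omega)$ and $\nu\ge0$, and let $u$ be a global minimizer of $\frac12\|y_u-d\|^2+\frac\nu2\|u\|^2$ over $\U$. Then
\[
\|y_u-\bar y\|\le4\|d-y_d\|+\sqrt{2\nu}\,\|\bar u\| .
\]
\end{corollary}

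\begin{proof}
With $z=y_u-\bar y$, estimate \eqref{growth} and the optimality of $u$ give
\[
\tfrac14\|z\|^2\le J(u)-J(\bar u)\le\|d-y_d\|\|z\|+\tfrac\nu2\|\bar u\|^2 .
\]
Solving this quadratic inequality proves the claim.
\end{proof}

We now show that neither \eqref{S} nor the use of a H\"older norm is an artifact of the proof.

\begin{proposition}\label{bad}
Consider one of the following two cases.
\begin{enumerate}
\item[(i)] Condition \eqref{S} fails, and $X=C^{0,\theta}(\overline\Omega)$.
\item[(ii)] Condition \eqref{S} holds, $f_{\xi\xi}-2a_{y\xi}$ does not vanish along all admissible states, and $X=L^q(\Omega)$ with $2\le q<\infty$.
\end{enumerate}
Let $\delta>0$. Then there are a H\"older continuous target and a stationary control with $\|\b"{}ar y-y_d\|_X<\delta$ that is not a local minimizer. There is also a target $d\in X$ with $\operatorname{dist}_X(d,\Y)<\delta$ for which \eqref{P} has at least two global minimizers.
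\end{proposition}

\begin{proof}
\emph{Step 1: a frozen problem.} Choose $u_0\in\U$ and $x_0\in\Omega$ such that, at the point $(x_0,y_{u_0}(x_0),\nabla y_{u_0}(x_0))$, we have $a_{\xi\xi}\ne0$ in case (i) and $f_{\xi\xi}\ne2a_{y\xi}$ in case (ii). In this step all derivatives are evaluated at that point. We may assume $x_0=0$. Let $A_0:=a_\xi$, and fix a radial function $\zeta\in C_c^\infty(B_1)$ with $\zeta\ge0$ and $\int\zeta^4\,dx=1$.

In case (i), the tensor $T_{ijk}:=\partial_{\xi_j}\partial_{\xi_k}a^i$ is symmetric in all indices. We claim that there are a vector $b$ and a symmetric matrix $M$ with
\[
A_0:M=0,\qquad\sum_{i,j,k}T_{ijk}M_{ij}b_k\ne0 .
\]
Otherwise $T_{ijk}=(A_0)_{ij}c_k$ for some vector $c$. Symmetry in $j,k$ and $\operatorname{rank}A_0\ge2$ would force $c=0$, contrary to $T\ne0$. We put $Z(x):=b\cdot x+\frac12Mx\cdot x$ and $s_0:=3$. Since $\zeta$ is even, integration by parts gives
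\[
\Lambda:=\int\nabla(\zeta^4)\cdot a_{\xi\xi}[\nabla Z,\nabla Z]\,dx=-2\sum_{i,j,k}T_{ijk}M_{ij}b_k\ne0 .
\]
In case (ii) we put $Z(x):=b\cdot x$ and $s_0:=2$, with $b$ chosen so that
\[
\Lambda:=\int\bigl(2Z\,\nabla(\zeta^4)\cdot a_{y\xi}b+\zeta^4f_{\xi\xi}b\cdot b\bigr)\,dx=(f_{\xi\xi}-2a_{y\xi})b\cdot b\ne0 .
\]
In both cases $\dv(A_0\nabla Z)=0$.

\emph{Step 2: the stationary control.} Fix $s\in(2+\theta,3)$ in case (i) and $s\in(2-n/q,2)$ in case (ii). For small $\rho$ put
\[
\bar p(x):=\sgn(\Lambda)\,\rho^s\,\zeta(x/\rho)^4 .
\]
On $B_{2\rho}$ let $\bar u:=\alpha$ if $\Lambda>0$ and $\bar u:=\beta$ otherwise. Let $\bar u:=(\alpha+\beta)/2$ on $B_{4\rho}\setminus B_{2\rho}$, and $\bar u:=u_0$ elsewhere. Then $\bar y\to y_{u_0}$ in $C^1(\overline\Omega)$ as $\rho\to0$. By \eqref{sign}, $\bar u$ is stationary for the target $y_d:=\bar y-\cL^*\bar p$.

By \eqref{nondiv} and interior Schauder theory, $\bar y$ is locally of class $C^{2,\theta}$ in $B_{2\rho}$ and in the open annulus $B_{4\rho}\setminus\overline B_{2\rho}$. The scaled interior estimate, applied to $\bar y-\bar y(0)=O(\rho)$, shows that $x\mapsto(\nabla\bar y)(\rho x)$ is bounded in $C^{1,\theta}(\overline B_1)$. Hence $(\cL^*\bar p)(x)=\rho^{s-2}F_\rho(x/\rho)$, where $F_\rho$ is supported in $\supp\zeta$ and bounded in $C^{0,\theta}$. Consequently,
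\[
\|\bar y-y_d\|_\theta\le C\rho^{s-2-\theta},\qquad\|\bar y-y_d\|_{L^q(\Omega)}\le C\rho^{s-2+n/q},
\]
and the residual tends to zero in $X$.

\emph{Step 3: a direction of negative curvature.} We rescale $\cL$ from $B_{4\rho}$ to $B_4$. As maps from $H^1(B_4)$ to $H^{-1}(B_4)$, the rescaled operators converge in norm to $-\dv(A_0\nabla\,\cdot\,)$. For small $\rho$, the rescaled homogeneous equation thus has a solution $Z_\rho\in Z+H^1_0(B_4)$, and $Z_\rho\to Z$ in $H^1(B_4)$. By interior regularity, $Z_\rho\in C^1(B_4)$.

Take $\eta\in C_c^\infty(B_4)$ with $\eta=1$ on $B_3$, and put $z(x):=(\eta Z_\rho)(x/\rho)$ and $h:=\cL z$. The support of $h$ is a compact subset of the annulus, where the coefficients of $\cL$ are of class $C^1$. Hence $h$ is bounded, $\bar ph=0$, and $\bar u+th\in\U$ for small $t$. A change of variables gives
\[
Q(z)=O(\rho^n)-\rho^{\,n+s-s_0}\bigl(|\Lambda|+o(1)\bigr).
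\]
Since $s<s_0$, this is negative for small $\rho$. By Theorem \ref{nec}(a), $\bar u$ is not a local minimizer. We fix such a $\rho$ for which also $\|\bar y-y_d\|_X<\delta$. From now on, constants may depend on $\rho$.

\emph{Step 4: nonuniqueness.} For $t\in[0,1]$, the control $\bar u$ is stationary for the target $d_t:=\bar y-t\cL^*\bar p$, with adjoint state $t\bar p$. We first show that it is globally optimal for small $t$. Let $u\in\U$, and write now $h=u-\bar u$, $z=y_u-\bar y$ and $\psi:=\zeta(\cdot/\rho)$. Lemma \ref{cacc}(a) with $\omega=\psi^3$ and Young's inequality give
\[
|\cR_{\bar p}(u)|\le C\int_\Omega\psi^3\bigl(z^2+|\nabla z|^2\bigr)dx\le C\int_\Omega\psi^3|zh|\,dx+C\|z\|^2\le\int_\Omega|\bar ph|\,dx+C\|z\|^2 .
\]
By \eqref{exact}, the cost of $u$ for the target $d_t$ exceeds that of $\bar u$ by at least $(\frac12-Ct)\|z\|^2$. The largest $t^*\in[0,1]$ such that $\bar u$ is globally optimal for $d:=d_{t^*}$ therefore satisfies $0<t^*<1$.

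We conclude with a fixed point argument from the theory of Chebyshev sets, see \cite{Vlasov}. Suppose that every $d'\in X$ with $\operatorname{dist}_X(d',\Y)<\delta$ has a unique optimal state $\Pi(d')$. Since $\Y$ is compact, $\Pi$ is continuous from $X$ into $C^1(\overline\Omega)$. For small $\varepsilon>0$, the map $y\mapsto\Pi(d+\varepsilon(d-y))$ sends the closed convex hull of $\Y$ in $C^1(\overline\Omega)$, which is compact, into itself. By Schauder's theorem it has a fixed point $y$. With $d':=d+\varepsilon(d-y)$, every $y'\in\Y$ satisfies
\[
\|d-y'\|\ge\|d'-y'\|-\|d'-d\|\ge\|d'-y\|-\|d'-d\|=\|d-y\| .
\]
Thus $y=\Pi(d)=\bar y$, and $\bar u$ is globally optimal for $d'=d_{(1+\varepsilon)t^*}$. This contradicts the choice of $t^*$.
\end{proof}

\begin{theorem}\label{class}
Under Assumption \ref{A}, the following statements are equivalent.
\begin{enumerate}
\item[(a)] Condition \eqref{S} holds.
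\item[(b)] There is $\delta>0$ such that, for every target, each stationary control with $\|\bar y-y_d\|_\theta<\delta$ is a local minimizer.
\item[(c)] There is $\delta>0$ such that, for every target, each stationary control with $\|\bar y-y_d\|_\theta<\delta$ satisfies $J(u)\ge J(\bar u)+\frac14\|y_u-\bar y\|^2$ for all $u\in\U$.
\item[(d)] There is $\delta>0$ such that \eqref{P} has exactly one global minimizer for every target whose $C^{0,\theta}$-distance from $\Y$ is less than $\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{global} shows that (a) implies (c), and (c) implies (b). By Proposition \ref{bad}(i), each of (b) and (d) implies (a).

It remains to deduce (d) from (c). Let $y_0\in\Y$, and let $\bar u$ be a global minimizer for $y_d$. Then $\|\bar y-y_0\|\le2\|y_d-y_0\|$. On the compact set $\Y$, the identity is uniformly continuous from $L^2(\Omega)$ to $C^{0,\theta}(\overline\Omega)$. Hence $\|\bar y-y_d\|_\theta$ tends to zero with $\|y_d-y_0\|_\theta$, uniformly in $y_0$. So (c) applies to $\bar u$ when $y_d$ is close enough to $\Y$, and it gives uniqueness.
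\end{proof}

\section{The prescribed mean curvature equation}\label{sec7}

The residuals in Proposition \ref{bad}(i) are concentrated at small scales. One might therefore hope to recover Theorem \ref{global} for all quasilinear equations by measuring the residual in a stronger norm. The next theorem rules this out. It covers the mean curvature operator, for which $\mu(s)=(1+s)^{-1/2}$.

\begin{theorem}\label{mc}
Let $\Omega$ be the unit ball of $\R^3$, let $f=0$, and let $a(\xi)=\mu(|\xi|^2)\xi$. Suppose that $\mu$ is smooth, $\mu(0)=1$, $\mu'(0)<0$, and $a_\xi$ is positive definite everywhere. If $\beta=-\alpha>0$ is sufficiently small, then Assumption \ref{A} holds, and the control
\[
\bar u:=-\beta\sgn(x_1x_2)
\]
has the following property. For every $\varepsilon>0$, it is stationary for the target $y_d:=\bar y-\varepsilon x_1x_2$, and it is not a local minimizer.
\end{theorem}

The proof uses two effects at the line where the switching planes cross. The state has a logarithmic singularity there, and mass can be moved near the line at an arbitrarily small surface cost. Cross-shaped singularities and their instability are known from the unstable obstacle problem \cite{AW,MW}.

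\begin{proof}
\emph{Step 1: stationarity.} The map $y\mapsto-\dv a(\nabla y)$ is smooth from $W^{2,6}(\Omega)\cap H^1_0(\Omega)$ to $L^6(\Omega)$, and its derivative at zero is $-\Delta$. For small $\beta$, the inverse function theorem gives states with $\|y_u\|_{W^{2,6}}\le C\beta$. They are unique because $a$ is strictly monotone. The operator $\cL=\cL^*=-\dv(A\nabla\,\cdot\,)$, with $A:=\bar a_\xi$, is coercive. Hence Assumption \ref{A} holds. In Steps 1 and 2, the constants $C$ are independent of $\beta$.

Let $p_0\in H^1_0(\Omega)$ solve $\cL p_0=x_1x_2$, so that $\bar p=\varepsilon p_0$. For small $\beta$, the operator $\cL$ is a small perturbation of $-\Delta$, so $\|p_0\|_{W^{2,6}}\le C$. By uniqueness, $\bar y$ and $p_0$ are odd in $x_1$ and in $x_2$. The strong maximum principle on $\Omega\cap[x_1>0,\,x_2>0]$ shows that $p_0$ has the sign of $x_1x_2$. Thus $\bar u$ is stationary.

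\emph{Step 2: the curvature near the axis.} Let $(r,\phi)$ be polar coordinates in the $(x_1,x_2)$-plane and put $e:=(x_2,x_1,0)$, so that $|e|=r$. By symmetry, $\nabla\bar y$ and $\nabla p_0$ vanish on the axis $[r=0]$. Morrey's embedding gives $|\nabla\bar y|\le C\beta r^{1/2}$ and $|\nabla p_0|\le Cr^{1/2}$. Since $a_\xi(0)$ is the identity and $a_{\xi\xi}(0)=0$,
\begin{equation}\label{coef}
|A-\mathrm{Id}|\le C\beta^2r,\qquad|\dv A||\nabla p_0|\le C\beta r|D^2\bar y| .
\end{equation}
The function $\sgn(\sin2\phi)-\frac4\pi\sin2\phi$ is orthogonal to $\sin2\phi$ and $\cos2\phi$. It therefore equals $\Psi''+4\Psi$ for a $2\pi$-periodic function $\Psi\in W^{2,\infty}$. We put
\[
Y:=\frac2\pi x_1x_2\log r+r^2\Psi(\phi),\qquad W:=\frac1{14}x_1x_2(1-|x|^2).
\]
Then $\Delta Y=\sgn(x_1x_2)$ and $-\Delta W=x_1x_2$ in $\Omega$, and $W=0$ on $\Gamma$. Hence
\begin{align*}
-\Delta(\bar y-\beta Y)&=(A-\mathrm{Id}):D^2\bar y,\\
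-\Delta(p_0-W)&=(A-\mathrm{Id}):D^2p_0+\dv A\cdot\nabla p_0 .
\end{align*}
By \eqref{coef}, both right-hand sides are bounded by $rG$ for a function $G$ with $\|G\|_{L^6}\le C\beta^2$. In particular $\|p_0-W\|_{L^\infty}\le C\beta^2$. Lemma \ref{pot}, applied at the points of the axis, gives for $|x_3|\le\frac12$ and $r\le\frac14$
\begin{equation}\label{asym}
\Bigl|\nabla\bar y+\frac{2\beta}\pi|\log r|\,e\Bigr|\le C\beta r,\qquad\Bigl|\nabla p_0-\frac{1-x_3^2}{14}\,e\Bigr|\le C(\beta^2+r)r .
\end{equation}
For $k\in\R^3$ and small $\xi$ we have
\[
a_{\xi\xi}(\xi)[k,k]=2\mu'(0)\bigl(|k|^2\xi+2(\xi\cdot k)k\bigr)+O(|\xi|^3|k|^2).
\]
Together with \eqref{asym}, this yields
\[
\nabla p_0\cdot\bar a_{\xi\xi}[k,k]=\frac{2\beta|\mu'(0)|(1-x_3^2)}{7\pi}\,|\log r|\,\bigl(r^2|k|^2+2(e\cdot k)^2+E\bigr),
\]
where $|E|\le C(\beta^2+|\log r|^{-1})r^2|k|^2$. We now fix $\beta$ small. There are then $r_0\in(0,\frac14)$ and $c_0>0$ such that on the cylinder $V_{r_0}$, where $V_\rho:=[r<\rho,\ |x_3|<\frac12]$,
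\begin{equation}\label{logcurv}
c_0r\le|\nabla p_0|\le Cr,\qquad\cC_{\bar p}(z)\ge\varepsilon c_0\,r^2|\log r||\nabla z|^2\quad\text{for all }z\in H^1(\Omega).
\end{equation}

\emph{Step 3: surface variations of small cost.} Let $I:=[r=0,\ |x_3|\le\frac14]$. Since $H^2(\Omega)$ embeds into $C^{0,1/2}(\overline\Omega)$, for each $\gamma\in C_c((-\frac14,\frac14))$ there is a unique $w_\gamma\in L^2(\Omega)$ with
\[
\int_\Omega w_\gamma\,\cL\varphi\,dx=\int\gamma(s)\varphi(0,0,s)\,ds\quad\forall\varphi\in H^2(\Omega)\cap H^1_0(\Omega).
\]
The map $\gamma\mapsto w_\gamma$ is linear and injective. So there is a sequence $\gamma_j$ for which the functions $w_{\gamma_j}$ are orthonormal in $L^2(\Omega)$.

Let $0<\delta<r_0$. Since $1/s$ is not integrable at zero, there is $\chi\in C_c((0,\delta))$ with $0\le\chi\le1$ and $\int\chi(s)s^{-1}ds=1/\delta$. The function $\psi(s):=\delta\chi(s)/s$ satisfies $\int\psi\,ds=1$ and $\int s\psi^2\,ds\le\delta$. Put $g:=\psi(x_1)\gamma_j(x_3)$ on the plane $[x_2=0]$ and $g:=0$ on the rest of $\Sigma$. By \eqref{logcurv} and the H\"older embedding, $g\in C_c(\Sigma)$ and
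\[
S(g)\le C_j\delta,\qquad\|z_g-w_{\gamma_j}\|\le C_j\delta^{1/2},
\]
with $C_j$ independent of $\delta$. Choosing $\delta=\delta_j\to0$ fast enough, we obtain $g_j\in C_c(\Sigma)$ and $z_j:=z_{g_j}$ such that
\[
S(g_j)\to0,\qquad\|z_j\|\to1,\qquad z_j\rightharpoonup0\quad\text{in }L^2(\Omega).
\]
By Lemma \ref{cacc}(b), $z_j\to0$ in $H^1$ outside every neighborhood of $I$.

\emph{Step 4: conclusion.} For $v\in H^1_0(\Omega)$, integration by parts gives $\|v\|^2=-\int_\Omega v\,r\partial_rv\,dx$, and hence $\|v\|\le\|r\nabla v\|$. Let $\rho<r_0$, and apply this inequality to $v=\eta z_j$, where $\eta\in C_c^\infty(V_\rho)$ equals $1$ near $I$. We find
\[
\liminf_{j\to\infty}\int_{V_\rho}r^2|\nabla z_j|^2\,dx\ge1 .
\]
The integral of $\cC_{\bar p}(z_j)$ over $\Omega\setminus V_\rho$ tends to zero, so \eqref{logcurv} gives
\[
\limsup_{j\to\infty}\bigl(Q(z_j)+S(g_j)\bigr)\le1-\varepsilon c_0|\log\rho| .
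\]
For small $\rho$ the right-hand side is negative. By Theorem \ref{nec}(b), $\bar u$ is not a local minimizer.
\end{proof}

\begin{remark}
Step 3 needs infinitely many independent sources on the crossing set, which is only a point when $n=2$. We do not know whether an analogue of Theorem \ref{global}, with a stronger norm of the residual, holds for all quasilinear equations in the plane.
\end{remark}

\appendix
\section{Auxiliary results}

The first lemma is a variant of the pointwise interpolation inequalities of Maz'ya and Shaposhnikova \cite{MS}.

\begin{lemma}\label{landau}
For $u,\bar u\in\U$, the function $z=y_u-\bar y$ satisfies $\int_\Omega|\nabla z|^4\,dx\le C\|z\|^2$.
\end{lemma}

\begin{proof}
We may assume $z\ne0$. Extend $z$ by zero and put $N:=(\mathcal M(|z|^{3/2}))^{2/3}$, where $\mathcal M$ is the Hardy--Littlewood maximal operator. We apply to \eqref{diff} the local boundedness and gradient estimates \cite[Theorems 8.25 and 8.32, Corollary 8.36]{GT} on balls of radius $\rho\le\rho_0$, where $\rho_0$ depends only on the data. Since $|h|\le\beta-\alpha$, they give for $x\in\Omega$
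\[
|\nabla z(x)|\le C\Bigl(\rho^{-1}\sup_{\Omega\cap B_\rho(x)}|z|+\rho\Bigr)\le C\bigl(\rho^{-1}N(x)+\rho\bigr).
\]
As $0<N\le C$, we may take $\rho$ to be a fixed multiple of $N(x)^{1/2}$. This yields $|\nabla z|^2\le CN$. The maximal theorem in $L^{4/3}$ gives $\|N\|\le C\|z\|$.
\end{proof}

\begin{lemma}\label{surf}
Let $\bar u$ be stationary and $v\in C_c(\Omega\setminus\Sigma_0)$. For $t>0$, let $u_t:=\alpha$ on $[\bar p>tv]$, $u_t:=\beta$ on $[\bar p<tv]$, and $u_t:=\bar u$ elsewhere. Put $h_t:=u_t-\bar u$ and $g:=(\beta-\alpha)v/|\nabla\bar p|$ on $\Sigma$. Then, as $t\downarrow0$, we have $h_t\to0$ in $L^1(\Omega)$ and
\[
\frac{h_t}t\to g\,dS\quad\text{in }H^{-1}(\Omega),\qquad\frac2{t^2}\int_\Omega\bar ph_t\,dx\to S(g).
\]
\end{lemma}

\begin{proof}
Since $\Sigma$ is a Lebesgue null set, \eqref{sign} gives
\[
h_t=(\beta-\alpha)\bigl(\chi_{[0<\bar p<tv]}-\chi_{[tv<\bar p<0]}\bigr)\quad\text{a.e.}
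\]
For small $t$, this function is supported near the compact set $\Sigma\cap\supp v$. By a partition of unity we may work in $C^1$-coordinates $(x',s)$ with $s=\bar p$. In these coordinates $dx=j(x',s)\,dx'ds$ with $j$ continuous, and $j(x',0)\,dx'=|\nabla\bar p|^{-1}dS$. The substitution $s=t\sigma$ and dominated convergence give, for continuous $\varphi$,
\[
\frac1t\int_\Omega\varphi h_t\,dx\to\int_\Sigma\varphi g\,dS,\qquad\frac2{t^2}\int_\Omega\bar ph_t\,dx\to(\beta-\alpha)\int_\Sigma\frac{v^2}{|\nabla\bar p|}\,dS=S(g).
\]
The function $h_t$ vanishes outside a strip $|s|\le Ct$. The trace inequality on the hyperplanes $[s=\mathrm{const}]$ therefore yields, with $C$ independent of $t$,
\[
\Bigl|\frac1t\int_\Omega\varphi h_t\,dx\Bigr|\le C\|\varphi\|^{1/2}\|\varphi\|_{H^1(\Omega)}^{1/2}\quad\forall\varphi\in H^1_0(\Omega).
\]
Since the unit ball of $H^1_0(\Omega)$ is compact in $L^2(\Omega)$, the convergence of $h_t/t$ is uniform on it.
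\end{proof}

\begin{lemma}\label{pot}
Let $B_1\subset\R^3$, $v\in W^{2,6}(B_1)$ and $|x_0|\le\frac12$. Suppose that $|\Delta v(x)|\le|x-x_0|G(x)$ with $G\in L^6(B_1)$. Then, for $|x-x_0|\le\frac14$ and with an absolute constant $C$,
\[
|\nabla v(x)-\nabla v(x_0)|\le C\bigl(\|v\|_{L^\infty}+\|G\|_{L^6}\bigr)|x-x_0| .
\]
\end{lemma}

\begin{proof}
Let $P$ be the Newtonian potential of $\Delta v$ on $B_1$. The function $v-P$ is harmonic and bounded by $C(\|v\|_{L^\infty}+\|G\|_{L^6})$, so it satisfies the asserted estimate. For $P$, put $d:=|x-x_0|$ and split the potential integral at $|w-x_0|=2d$. This gives
\begin{align*}
|\nabla P(x)-\nabla P(x_0)|\le{}&Cd\int_{B_{2d}(x_0)}\bigl(|w-x|^{-2}+|w-x_0|^{-2}\bigr)G(w)\,dw\\
&+Cd\int_{B_1\setminus B_{2d}(x_0)}|w-x_0|^{-2}G(w)\,dw .
\end{align*}
Since $|w|^{-2}$ is locally in $L^{6/5}(\R^3)$, the right-hand side is at most $Cd\|G\|_{L^6}$.
\end{proof}

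\end{document}
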